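\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand\C{\mathbb C}
\newcommand\E{\mathbb E}
\newcommand\cA{\mathcal A}
\newcommand\cF{\mathcal F}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coroll}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title[The Yang--Baxter equation and the operator-valued S-transform]{Marchenko--Pastur laws, the Yang--Baxter equation\\ and the operator-valued S-transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when a product of free variables can be reordered without changing its operator-valued moments. For three factors free over $\C^3$ with invertible means, each coupling a different pair of blocks with nonzero variances, only reversal is possible. We find all solutions of the resulting Yang--Baxter equation. In the tracial case, and up to block-diagonal factors, they are built from three one-parameter families of laws. For large real parameters these come from Marchenko--Pastur, inverse Marchenko--Pastur and Fisher variables.
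\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In operator-valued free probability, expectations lie in an algebra $B$, and the law of a variable $a$ is the collection of its moments $\E(ab_1a\cdots b_ka)$ with $b_i\in B$. See Mingo and Speicher \cite{MS} for the general theory. If $a$ and $b$ are free over $B$, with laws $\mu$ and $\nu$, then the law of $ab$ is denoted by $\mu\boxtimes\nu$. For $B=\C$ this operation is commutative, so the law of a product keeps no record of the order of its factors. For general $B$ and invertible means, Dykema \cite{D1,D2} showed that the S-transform satisfies
$$
 S_{ab}=S_b\cdot S_a\circ(S_b^{-1}IS_b).
$$
Other proofs appear in \cite{EG,Sp}, and Ebrahimi-Fard and Ringeard \cite{ER1} gave one based on planar binary trees. They also singled out the twist $U_b=S_b^{-1}IS_b$, named it the U-transform, and observed that $U_{ab}=U_a\circ U_b$.

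We use this observation to find out how much of the order of the factors the law of a product remembers. Take $B=\C^n$, so that variables are $n\times n$ block matrices. Our factors have invertible means and, like Givens rotations, differ from the identity on two blocks only. We call such a factor nondegenerate if the two variances $\E(a_{ij}a_{ji})$ and $\E(a_{ji}a_{ij})$ are nonzero. The basic case is
$$
 a=\begin{pmatrix}*&*&0\\ *&*&0\\0&0&1\end{pmatrix},\qquad
 b=\begin{pmatrix}*&0&*\\0&1&0\\ *&0&*\end{pmatrix},\qquad
 c=\begin{pmatrix}1&0&0\\0&*&*\\0&*&*\end{pmatrix},
$$
with $a,b,c$ free over $\C^3$ and nondegenerate laws $\mu,\nu,\rho$. Our main result, Theorem \ref{thm:main}, shows that two different orderings can have the same law only if they are reverses of each other. Up to relabelling, the only possible coincidence is therefore the Yang--Baxter equation
\begin{equation}\label{eq:YB}
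 \mu\boxtimes\nu\boxtimes\rho=\rho\boxtimes\nu\boxtimes\mu .
\end{equation}

The theorem also lists all nondegenerate solutions. To each expression $\ell=v\pm y_i\pm y_j$ with $v\in\C^\times$ we attach an explicit law $\pi_\ell$. Up to block-diagonal factors, which are central, the solutions of \eqref{eq:YB} are exactly the triples
$$
 \big(\pi_{\ell},\ \pi_{\ell+\ell'},\ \pi_{\ell'}\big).
$$
Here $y_i$ is a formal coordinate attached to the $i$-th block. In a tracial space it can be taken linear, with slope the trace of that block. For large real $v$, the signs $++$, $--$ and $+-$ then correspond to Marchenko--Pastur, inverse Marchenko--Pastur and Fisher variables. In particular, \eqref{eq:YB} has nondegenerate solutions consisting of positive operators. The classification itself assumes neither a trace nor positivity. Theorem \ref{thm:graph} extends it to the reversal of products indexed by the edges of a connected graph. Throughout, laws involve no adjoints, and we make no claim about $*$-distributions.

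Two ideas are borrowed from integrable systems. The first is that refactorising a product of linear matrix polynomials gives a Yang--Baxter map, by uniqueness of factorisation. See Odesskii \cite[\S2]{O}, and Goncharenko and Veselov \cite{GV} for related maps. Section \ref{ssec:refact} is a formal version of this argument. The second, due to Suris and Veselov \cite{SV}, is that a Lax relation can be read off from one component of the Yang--Baxter equation. What we add is the realisation of these maps as U-transforms of familiar variables, and the proof that there are no other nondegenerate solutions.

To our knowledge, equation \eqref{eq:YB} has not been studied for $\boxtimes$. The post-groups of \cite{ER2} yield Yang--Baxter maps through \cite{BGST}, but those act on pairs of arbitrary series and place no condition on the laws. Sasada and Uozumi \cite{SU} study a different link with probability, in which a Yang--Baxter map is applied to independent variables and preserves their independence.

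\medskip

The paper is organised as follows. Section \ref{sec:U} describes the S- and U-transforms over $\C^n$ and expresses traciality as a conservation law. Section \ref{sec:pi} introduces the laws $\pi_\ell$, shows that they solve \eqref{eq:YB}, and constructs positive models. The classification is proved in Section \ref{sec:three}. Section \ref{sec:cons} treats self-adjoint variables and products over more than three blocks.

\section{The U-transform over a diagonal algebra}
\label{sec:U}

\subsection{Laws and their transforms}

Let $B=\C^n$, with minimal idempotents $p_1,\dots,p_n$. Let $(\cA,\E)$ be a $B$-valued probability space with $B\subseteq\cA$, and write $\E(a)=\sum_i\varphi_i(a)p_i$. Let $\cF=\C\langle\!\langle x_1,\dots,x_n\rangle\!\rangle$ be the algebra of noncommutative power series.

We identify a multilinear function series $f$ over $B$ with the tuple $(f_1,\dots,f_n)\in\cF^n$ in which the coefficient of $x_{j_1}\cdots x_{j_k}$ in $f_i$ is the $i$-th coordinate of $f(p_{j_1},\dots,p_{j_k})$. Subscripts thus denote components, not degrees. The product of series becomes the componentwise product, composition becomes substitution, and $I=(x_1,\dots,x_n)$. Composition takes precedence over multiplication.

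\begin{defn}
A \emph{law} is a tuple $M\in(\cF^\times)^n$. If $\E(a)$ is invertible, the law of $a$ is the series $M(b_1,\dots,b_k)=\E(ab_1a\cdots b_ka)$. The cumulant series $K$, the S-transform and the U-transform of a law are given by
$$
 IM=(IK)\circ(I+IMI),\qquad IS=(IK)^{\circ-1},\qquad U=S^{-1}IS .
$$
\end{defn}

The second relation is equivalent to $S\circ(IK)=K^{-1}$. The next statement collects results of Dykema \cite{D2} and of Ebrahimi-Fard and Ringeard \cite[Section 4.2]{ER1}, \cite[Sections 2.2 and 3.1]{ER2}.

\begin{thm}
The S-transform is a bijection from the set of laws to $(\cF^\times)^n$. Laws form a group under $\boxtimes$, and
\begin{equation}\label{eq:twist}
 S_{\mu\boxtimes\nu}=S_\nu\cdot S_\mu\circ U_\nu,\qquad
 U_{\mu\boxtimes\nu}=U_\mu\circ U_\nu,\qquad
 U\circ(IM)=MI .
\end{equation}
\end{thm}

An \emph{edge} is a pair $ij=\{i,j\}$ of distinct indices.

\begin{defn}
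A law is \emph{supported on} $ij$ if $S_k=1$ for $k\ne i,j$ and $S_i,S_j$ involve only $x_i,x_j$. For such a law put
$$
 h_{ij}(x_j)=\frac{S_i|_{x_i=0}}{S_i(0)}=1+\eta_{ij}x_j+\cdots,
$$
and define $h_{ji}$ and $\eta_{ji}$ symmetrically. The law is \emph{nondegenerate} if $\eta_{ij}\eta_{ji}\neq0$.
\end{defn}

Suppose that $a=pap+1-p$ with $p=p_i+p_j$, and that $\E(a)$ is invertible. Then $M_k=(1-x_k)^{-1}$ for $k\ne i,j$, while $M_i,M_j$ involve only $x_i,x_j$. So the law of $a$ is supported on $ij$, and we say the same of $a$. The linear terms of $S\circ(IK)=K^{-1}$ give
\begin{equation}\label{eq:eta}
 \eta_{ij}=-\frac{\varphi_i(ap_ja)}{\varphi_i(a)\varphi_j(a)} ,
\end{equation}
so nondegeneracy is the condition stated in the introduction. For any law supported on $ij$,
\begin{equation}\label{eq:Ulead}
 U_i=x_i+\eta_{ij}[x_i,x_j]+\text{terms of degree at least }3 .
\end{equation}

\begin{rmk}
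It is stated in \cite[Section 4.2]{ER1} that $U=I$ for commutative $B$. This is true once the $x_i$ are allowed to commute. For multilinear series, \eqref{eq:Ulead} shows that the twist is already present over $\C^2$.
\end{rmk}

\subsection{Diagonal laws and traces}

Call a law \emph{diagonal} if $S_i\in\C[[x_i]]$ for all $i$. For example, the law of a variable commuting with $B$ is diagonal. We write $\mu\sim\nu$ if $U_\mu=U_\nu$.

\begin{lem}\label{lem:diag}
\begin{enumerate}
\item The kernel of $\mu\mapsto U_\mu$ consists of the diagonal laws and is central. We have $\mu\sim\nu$ if and only if $S_{\mu,i}=f_i(x_i)S_{\nu,i}$ for some invertible series $f_i$.
\item For $J\subseteq\{1,\dots,n\}$, setting $x_k=0$ and deleting $S_k$ for all $k\notin J$ defines a homomorphism to the group of laws over $\C^J$, called restriction. A law supported on an edge not contained in $J$ restricts to a diagonal law.
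\item Two products of the same laws in different orders are equal as soon as their U-transforms are equal.
\end{enumerate}
\end{lem}

\begin{proof}
The centraliser of $x_i$ in $\cF$ is $\C[[x_i]]$, which identifies the kernel. Let $\delta$ be diagonal with $S_{\delta,i}=f_i(x_i)$. By \eqref{eq:twist}, the S-transforms of $\nu\boxtimes\delta$ and $\delta\boxtimes\nu$ have components $f_i(x_i)S_{\nu,i}$ and $S_{\nu,i}f_i(U_{\nu,i})$, and these agree. This proves (1). Part (2) follows from \eqref{eq:twist}, since $U_k$ vanishes at $x_k=0$. In (3), the two products differ by a diagonal law. Its restriction to each singleton is trivial, because the group over $\C$ is abelian. Hence it is trivial.
\end{proof}

\begin{defn}
A \emph{coordinate system} is a tuple $y$ of series $y_i\in x_i\C[[x_i]]$ with nonzero linear coefficients. Given a law, we write
$$
 \hat y_i=y_i\circ U=S_i^{-1}y_iS_i .
$$
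The law is \emph{$y$-tracial} if $\sum_i\hat y_i=\sum_iy_i$.
\end{defn}

Note that $\cF=\C\langle\!\langle y_1,\dots,y_n\rangle\!\rangle$ and that $\hat y$ determines $U$. The substitutions $y\mapsto\hat y$ are associative analogues of the tangential automorphisms of Alekseev and Torossian \cite{AT}, and $y$-traciality corresponds to their special automorphisms. The next lemma explains our name.

\begin{lem}\label{lem:trace}
Let $\tau=\sum_id_i\varphi_i$ with all $d_i\ne0$, and let $y_i=d_ix_i$. The law of $a$ is $y$-tracial if and only if the numbers $T(i_0,\dots,i_k)=\tau(p_{i_0}a\cdots p_{i_k}a)$ are invariant under cyclic shifts of the indices.
\end{lem}

\begin{proof}
By \eqref{eq:twist}, $y$-traciality means that $\sum_id_ix_iM_i=\sum_id_iM_ix_i$. The coefficient of $x_{i_0}\cdots x_{i_k}$ is $T(i_0,\dots,i_k)$ on the left and $T(i_k,i_0,\dots,i_{k-1})$ on the right.
\end{proof}

\section{A family of solutions}
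\label{sec:pi}

\subsection{Affine roots and refactorisation}
\label{ssec:refact}

Fix a coordinate system $y$.

\begin{defn}\label{def:pi}
An \emph{affine root} on the edge $ij$ is an expression $\ell=v\pm y_i\pm y_j$ with $v\in\C^\times$. The law $\pi_\ell$ is supported on $ij$ and is defined by
$$
\begin{array}{ll}
 S_i=S_j=\ell^{-1} & \text{if }\ell=v+y_i+y_j,\\[2pt]
 S_i=S_j=\ell & \text{if }\ell=v-y_i-y_j,\\[2pt]
 S_i=D,\quad S_j=D^{-1}\qquad & \text{if }\ell=v+y_i-y_j .
\end{array}
$$
Here $D$ is the series with constant term $v$ determined, degree by degree, by $D=v+y_i-Dy_jD^{-1}$.
\end{defn}

The linear parts $\pm y_i\pm y_j$ form a root system of type $D_n$, whence the name. If $y_j$ has sign $\epsilon$ in $\ell$, then in all cases $S_i|_{y_i=0}=(v+\epsilon y_j)^{-\epsilon}$, and symmetrically for $S_j$. Regard $h_{ij}$ as a series in $y_j$. By Lemma \ref{lem:diag}(1), every law $\sigma\sim\pi_\ell$ supported on $ij$ satisfies
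\begin{equation}\label{eq:h}
 h_{ij}/h_{ij}'=-\ell|_{y_i=0},\qquad h_{ji}/h_{ji}'=-\ell|_{y_j=0}.
\end{equation}
In particular, $\sigma$ determines $\ell$.

Now choose distinct numbers $u_1,\dots,u_n\in\C$ and signs $\epsilon_1,\dots,\epsilon_n$. For $\lambda\in\C\setminus\{-u_1,\dots,-u_n\}$ put
\begin{equation}\label{eq:XL}
 X_k=u_k+\epsilon_ky_k,\qquad L_k(t)=(\lambda+u_k+\epsilon_kt)^{\epsilon_k}.
\end{equation}
Every affine root on $ij$ equals $X_i-X_j$ for some such choice.

\begin{lem}\label{lem:lax}
For $\ell=X_i-X_j$, the law $\pi_\ell$ is $y$-tracial and satisfies
$$
 L_i(y_i)L_j(y_j)=L_j(\hat y_j)L_i(\hat y_i)\qquad\text{for all }\lambda .
$$
\end{lem}

\begin{proof}
Put $v=u_i-u_j$. Suppose first that $\epsilon_i=\epsilon_j=1$. Then $\hat y_i=D^{-1}y_iD$ and $\hat y_j=Dy_jD^{-1}$. The equation for $D$ and its conjugate by $D$ read
$$
 D=v+y_i-\hat y_j,\qquad D=v+\hat y_i-y_j .
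$$
Hence $\hat y_i+\hat y_j=y_i+y_j$ and
$$
 (v+y_i)y_j=(D+\hat y_j)y_j=\hat y_j(D+y_j)=\hat y_j(v+\hat y_i).
$$
These two identities give, for every scalar $t$,
\begin{equation}\label{eq:refact}
 (t+v+y_i)(t+y_j)=(t+\hat y_j)(t+v+\hat y_i).
\end{equation}
The claim follows with $t=\lambda+u_j$. If $\epsilon_i=\epsilon_j=-1$, then $\ell=v+y_j-y_i$. We exchange $i$ and $j$ in \eqref{eq:refact}, keeping $v$, take $t=-\lambda-u_i$, and invert both sides.

If $(\epsilon_i,\epsilon_j)=(1,-1)$, then $\hat y_k=\ell y_k\ell^{-1}$ for $k=i,j$. This preserves $y_i+y_j$, and both sides of the claim equal $1+\ell(\lambda+X_j)^{-1}$. If $(\epsilon_i,\epsilon_j)=(-1,1)$, then $\hat y_k=\ell^{-1}y_k\ell$. The sum is again preserved, and both sides equal $1-(\lambda+X_i)^{-1}\ell$.
\end{proof}

\begin{lem}\label{lem:unique}
Let $f,g\in\cF^n$ have no constant terms. If $L_n(f_n)\cdots L_1(f_1)=L_n(g_n)\cdots L_1(g_1)$ for all $\lambda$, then $f=g$.
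\end{lem}

\begin{proof}
Otherwise, let $(\Delta_1,\dots,\Delta_n)$ be the nonzero homogeneous part of $f-g$ of lowest degree. Since $L_k(t)/L_k(0)=1+t/(\lambda+u_k)+\cdots$, comparison in that degree gives $\sum_k\Delta_k/(\lambda+u_k)=0$ for all $\lambda$. The $u_k$ are distinct, so every $\Delta_k$ vanishes, a contradiction.
\end{proof}

A list $e_1,\dots,e_N$ of all $N=\binom n2$ edges is a \emph{sorting sequence} if one can pass from the word $12\cdots n$ to the word $n\cdots21$ by exchanging, at step $m$, two neighbouring letters which form the pair $e_m$.

\begin{prop}\label{prop:suff}
Put $\pi_{ij}=\pi_{X_i-X_j}$ for $i<j$. The product $\pi_{e_N}\boxtimes\cdots\boxtimes\pi_{e_1}$ is the same for all sorting sequences. In particular, if $\ell$, $\ell+\ell'$, $\ell'$ are affine roots on $12$, $13$, $23$ respectively, then $(\pi_\ell,\pi_{\ell+\ell'},\pi_{\ell'})$ solves \eqref{eq:YB}.
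\end{prop}

\begin{proof}
Let $V_m$ be the U-transform of $\pi_{e_m}\boxtimes\cdots\boxtimes\pi_{e_1}$, with $V_0=I$. If $e_m=ij$ with $i<j$, then substituting $V_{m-1}$ into Lemma \ref{lem:lax} gives
$$
 L_i(y_i\circ V_{m-1})L_j(y_j\circ V_{m-1})=L_j(y_j\circ V_m)L_i(y_i\circ V_m).
$$
The other components of $V_{m-1}$ and $V_m$ agree. Following the exchanges, we obtain
$$
 L_1(y_1)\cdots L_n(y_n)=L_n(y_n\circ V_N)\cdots L_1(y_1\circ V_N).
$$
This determines $V_N$ by Lemma \ref{lem:unique}, and Lemma \ref{lem:diag}(3) gives the first assertion. For the second, $y_2$ cancels in $\ell+\ell'$, so we can write $\ell=X_1-X_2$ and $\ell'=X_2-X_3$. The $u_k$ are distinct because the three constant terms are nonzero. Both $12,13,23$ and $23,13,12$ are sorting sequences.
\end{proof}

\subsection{Positive models}

By the \emph{tracial setting} we mean that $\cA$ is a von Neumann algebra with a faithful normal tracial state $\tau$, the $p_i$ are projections of trace $d_i>0$, the expectation $\E$ preserves $\tau$, and $y_i=d_ix_i$.

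Recall that a Marchenko--Pastur, or free Poisson, variable of rate $\alpha>0$ has scalar S-transform $1/(\alpha+t)$ \cite{NS}. For $\alpha>1$ it is invertible, and the rule $S_{w^{-1}}(t)=1/S_w(-1-t)$ of \cite{HS} shows that its inverse has S-transform $\alpha-1-t$.

\begin{prop}\label{prop:models}
In the tracial setting, let $p=p_1+p_2$ and $d=d_1+d_2$. In (1) and (2), let $v>0$ and let $w$ be free from $\{p_1,p_2\}$ in $(p\cA p,\tau/d)$.
\begin{enumerate}
\item If $w$ is free Poisson of rate $v/d$, then $dw+1-p$ has law $\pi_{v+y_1+y_2}$.
\item If $w$ is free Poisson of rate $1+v/d$, then $(dw)^{-1}+1-p$ has law $\pi_{v-y_1-y_2}$.
\item Let $v>d_1$ and $z\in p_2\cA p_1$. Suppose that the scalar S-transform of $z^*z$ in $(p_1\cA p_1,\varphi_1)$ is
\begin{equation}\label{eq:fisher}
 \frac{v-d_1-d_1t}{d_2+d_1t}.
\end{equation}
Then the law $\sigma$ of $(1+z)(1+z^*)$ satisfies $\sigma\sim\pi_{v+y_1-y_2}$.
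\end{enumerate}
\end{prop}

The distribution \eqref{eq:fisher} is the free multiplicative convolution of a free Poisson law of rate $d_2/d_1$ with the inverse of one of rate $v/d_1$. Up to scale it is Wachter's limit law for Fisher matrices \cite{W}. The support projection of $z^*z$ must have trace $\min(d_1,d_2)$, so such a $z$ exists whenever $\cA$ is a $\mathrm{II}_1$ factor.

\begin{proof}
We work in $p\cA p$. Let $w_0$ be any variable free from $\{p_1,p_2\}$, with nonzero mean, scalar cumulant series $R(t)=\sum_{k\ge0}\kappa_{k+1}t^k$ and scalar S-transform $\mathsf s$. By Nica, Shlyakhtenko and Speicher \cite[Section 3]{NSS}, its operator-valued cumulants are $K(b_1,\dots,b_k)=\kappa_{k+1}\prod_l(\tau(b_l)/d)$. Thus $K_1=K_2=R(\bar x)$, where $\bar x=(y_1+y_2)/d$. Since $\bar x\circ(IK)=\bar xR(\bar x)$ and $\mathsf s(tR(t))=1/R(t)$, we get
\begin{equation}\label{eq:invariant}
 S_1=S_2=\mathsf s\big((y_1+y_2)/d\big).
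\end{equation}
For $w_0=dw$ in (1) we have $\mathsf s(t)=1/(v+dt)$, and for $w_0=(dw)^{-1}$ in (2) we have $\mathsf s(t)=v-dt$. This proves both statements.

For (3), put $a=(1+z)(1+z^*)$ and $\xi=x_1p_1+x_2p_2$, where the $x_k$ commute with $\cA$. Then $1+x_kM_k=\varphi_k((1-\xi a)^{-1})$. Define
$$
 \zeta_k=x_k(1-x_k)^{-1},\qquad q=(1+\zeta_1)\zeta_2,\qquad \tilde q=\zeta_2(1+\zeta_1),\qquad \psi(t)=\sum_{k\ge1}\tau\big((z^*z)^k\big)t^k,
$$
and let $r=\psi(q)$ and $\tilde r=\psi(\tilde q)$. In block form,
$$
 1-\xi a=(1-\xi)\begin{pmatrix}1&-\zeta_1z^*\\-\zeta_2z&1-\zeta_2zz^*\end{pmatrix}.
$$
The inverse of the last matrix has diagonal entries $1+\zeta_1z^*(1-\tilde qzz^*)^{-1}\zeta_2z$ and $(1-\tilde qzz^*)^{-1}$. Multiply these on the right by $1+\zeta_1$ and $1+\zeta_2$ respectively, and take traces. For $Y_k=d_kx_kM_k$ this yields
$$
 Y_1=\zeta_1(d_1+\tilde r),\qquad Y_2=\tilde r+(d_2+\tilde r)\zeta_2 .
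$$
The coefficients of $M_k$ are therefore real. As $a=a^*$, they are unchanged by reversing words. So the series $\hat Y_k=d_kM_kx_k$ are
$$
 \hat Y_1=(d_1+r)\zeta_1,\qquad \hat Y_2=r+\zeta_2(d_2+r).
$$
Using $(1+\zeta_1)\tilde q=q(1+\zeta_1)$ and $\tilde q\zeta_2=\zeta_2q$, set
$$
 P=(1+\zeta_1)(d_1+\tilde r)=(d_1+r)(1+\zeta_1),\qquad Q=(d_2+\tilde r)\zeta_2=\zeta_2(d_2+r).
$$
Then $P\tilde r=rP$ and $\tilde rQ=Qr$, and
$$
 Y_1=P-d_1-\tilde r,\qquad Y_2=Q+\tilde r,\qquad \hat Y_1=P-d_1-r,\qquad \hat Y_2=Q+r .
$$
It follows that $Y_1+Y_2=\hat Y_1+\hat Y_2$ and
$$
 (v+Y_1)Y_2-\hat Y_2(v+\hat Y_1)=\big(PQ-r(v-d_1-r)\big)-\big(QP-\tilde r(v-d_1-\tilde r)\big).
$$
Now $PQ=q(d_1+r)(d_2+r)$ and $QP=\tilde q(d_1+\tilde r)(d_2+\tilde r)$, while \eqref{eq:fisher} says that
$$
 t\,(d_1+\psi(t))(d_2+\psi(t))=\psi(t)(v-d_1-\psi(t)).
$$
Both brackets therefore vanish. By \eqref{eq:twist}, substituting $(IM)^{\circ-1}$ turns $Y_k$ into $y_k$ and $\hat Y_k$ into $\hat y_k$. Hence $\sigma$ satisfies \eqref{eq:refact} with $(i,j)=(1,2)$. So does $\pi_{v+y_1-y_2}$, and Lemma \ref{lem:unique} for two factors shows that the U-transforms coincide.
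\end{proof}

\begin{rmk}
Section 4.2 of \cite{ER1} leaves open whether $S_{ab}=S_b\cdot S_a$ forces $K_a$ to be constant or $M_bI=IM_b$. It does not. Let $a,b$ be free over $\C^2$, both with law $\pi_{v+y_1+y_2}$. Then $S_a$ is a function of $y_1+y_2$, so $S_a\circ U_b=S_a$. However, $K_a$ is not constant and $U_b\neq I$.
\end{rmk}

\section{Reordering three free factors}
\label{sec:three}

In this section $n=3$, and $\mu,\nu,\rho$ are nondegenerate laws supported on $12$, $13$, $23$ respectively. We omit the symbol $\boxtimes$, and $i,j,k$ denote three distinct indices. The six series $h_{ij}$ refer to these laws. Each $h_{ij}-1$ has a compositional inverse, so $h_{ij}(f)=h_{ij}(g)$ implies $f=g$ for series without constant terms.

For any three laws, \eqref{eq:twist} gives
\begin{equation}\label{eq:triple}
 S_{\sigma_1\sigma_2\sigma_3}=S_{\sigma_3}\cdot S_{\sigma_2}\circ U_{\sigma_3}\cdot S_{\sigma_1}\circ U_{\sigma_2}\circ U_{\sigma_3}.
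\end{equation}
We shall repeatedly take the $k$-th component of \eqref{eq:triple} at $x_k=0$. There the U-transforms of the laws on $ik$ and $jk$ act trivially. Up to a constant, what remains is the product of $h_{ki}$ and $h_{kj}$, in the order opposite to that of their laws. Each is composed with the U-transform of the law on $ij$ exactly when its own law stands to the left of that law.

\subsection{Transpositions and rotations}

\begin{prop}\label{prop:no}
We have $\mu\nu\ne\nu\mu$ and $\mu\nu\rho\neq\nu\rho\mu$.
\end{prop}

\begin{proof}
If $\mu\nu=\nu\mu$, the third component at $x_3=0$ gives $h_{31}(x_1)=h_{31}(U_{\mu,1})$. Then $U_{\mu,1}=x_1$, contrary to \eqref{eq:Ulead}.

Suppose that $\mu\nu\rho=\nu\rho\mu$, and write $h=h_{23}$. The second component at $x_2=0$ gives
$$
 h(x_3)\,h_{21}(U_{\nu,1})=h_{21}(x_1)\,h(x_3).
$$
Hence $U_{\nu,1}=h(x_3)^{-1}x_1h(x_3)$, and so $S_{\nu,1}=f(x_1)h(x_3)$ for some $f$. Diagonal laws are central, so we may assume that $f=1$. Put $W=U_{\rho,3}$ and $H=h(W)$. The full first components of the two products now give
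$$
 S_{\mu,1}\big(x_1,\,HU_{\rho,2}H^{-1}\big)\cdot H=S_{\mu,1}(x_1,x_2)\cdot H\circ U_\mu .
$$
Neither $H$ nor $U_{\rho,2}$ involves $x_1$. Setting $x_1=0$ yields $h_{12}(HU_{\rho,2}H^{-1})=h_{12}(x_2)$, so $HU_{\rho,2}H^{-1}=x_2$. The full identity then reduces to $H=H\circ U_\mu$, that is, $W=W\circ U_\mu$. But by \eqref{eq:Ulead}, the cubic part of $W\circ U_\mu-W$ is $\eta_{32}\eta_{21}[x_3,[x_2,x_1]]\ne0$.
\end{proof}

\subsection{A conservation law}

In the presence of a trace, Lemma \ref{lem:trace} provides a conserved series. The Yang--Baxter equation produces one even when no trace is given.

\begin{prop}\label{prop:conserved}
If $\mu\nu\rho=\rho\nu\mu$, then there is a coordinate system $y$ for which $\mu$, $\nu$ and $\rho$ are all $y$-tracial.
\end{prop}

\begin{proof}
Write $U^{12},U^{13},U^{23}$ for the three U-transforms. Given $y$, put $\Phi=y_1+y_2+y_3$ and $C_{ij}=\Phi\circ U^{ij}-\Phi$. The series $C_{ij}$ involves only $x_i,x_j$, and it vanishes when these are allowed to commute. We shall make all three series vanish, one degree at a time.

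Suppose that they have no terms of degree less than $m$, where $m\ge2$, and let $c_{ij}$ be their parts of degree $m$. Let $\delta_{ij}$ be the derivation
$$
 x_i\mapsto\eta_{ij}[x_i,x_j],\qquad x_j\mapsto\eta_{ji}[x_j,x_i],\qquad x_k\mapsto0 .
$$
Composing $\Phi$ with both sides of $U^{12}\circ U^{13}\circ U^{23}=U^{23}\circ U^{13}\circ U^{12}$ gives
$$
 C_{23}+C_{13}\circ U^{23}+C_{12}\circ U^{13}\circ U^{23}
 =C_{12}+C_{13}\circ U^{12}+C_{23}\circ U^{13}\circ U^{12}.
$$
In degree $m+1$ this becomes
\begin{equation}\label{eq:cocycle}
 \partial_3c_{12}+\partial_2c_{13}+\partial_1c_{23}=0,
\end{equation}
where $\partial_3=\delta_{13}+\delta_{23}$, $\partial_2=\delta_{23}-\delta_{12}$ and $\partial_1=-\delta_{12}-\delta_{13}$. Thus $\partial_kx_i=\theta_{ik}[x_i,x_k]$ with $\theta_{ik}=\pm\eta_{ik}$. For each $i$, the signs $\theta_{ij}/\eta_{ij}$ and $\theta_{ik}/\eta_{ik}$ are opposite.

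If $\omega$ is a nonempty word in $x_i,x_j$, then $\partial_k\omega$ is a combination of the words obtained by inserting one letter $x_k$ into $\omega$. Insertion at the front has a nonzero coefficient. Insertion between two equal letters has coefficient zero. In particular, $\partial_kc_{ij}=0$ only if $c_{ij}=0$.

To start, take $m=2$ and $y_i=d_ix_i$. Then $c_{ij}=(d_i\eta_{ij}-d_j\eta_{ji})[x_i,x_j]$. Choose nonzero $d_1,d_2,d_3$ such that $c_{12}=c_{13}=0$. By \eqref{eq:cocycle}, also $c_{23}=0$.

Now let $m\ge3$, and let $\omega$ occur in $c_{ij}$. Then $x_k\omega$ occurs in $\partial_kc_{ij}$, so it must also occur in $\partial_jc_{ik}$ or in $\partial_ic_{jk}$. In the first case $\omega$ contains $x_j$ exactly once, and not between two letters $x_i$. Hence $\omega$ is $x_i^{m-1}x_j$ or $x_jx_i^{m-1}$. The second case is symmetric. Since $c_{ij}$ vanishes for commuting variables, there are scalars with
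$$
 c_{ij}=\gamma_{ij}[x_i^{m-1},x_j]+\gamma_{ji}[x_j^{m-1},x_i].
$$
The word $x_kx_i^{m-1}x_j$ does not occur in $\partial_ic_{jk}$, because $m-1\ge2$. Its coefficient in \eqref{eq:cocycle} is therefore $-\theta_{ik}\gamma_{ij}-\theta_{ij}\gamma_{ik}$. It follows that $\gamma_{ij}/\eta_{ij}=\gamma_{ik}/\eta_{ik}$. Call this number $\gamma_i$. We have
$$
 x_i^{m-1}\circ U^{ij}=x_i^{m-1}+\eta_{ij}[x_i^{m-1},x_j]+\text{higher terms}.
$$
Replacing each $y_i$ by $y_i-\gamma_ix_i^{m-1}$ thus removes all three $c_{ij}$ and creates no terms of lower degree. These corrections leave the linear coefficients unchanged and converge formally to the required $y$.
\end{proof}

\subsection{The classification}

The key step is that a conserved sum and a single Lax relation leave almost no freedom.

\begin{lem}\label{lem:rigid}
Let $\sigma$ be a $y$-tracial law supported on $ij$. Suppose that
\begin{equation}\label{eq:FG}
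 F(y_i)G(y_j)=G(\hat y_j)F(\hat y_i)
\end{equation}
for series $F=1+\alpha t+\cdots$ and $G=1+\beta t+\cdots$ with $\alpha\beta\ne0$. Then
$$
 \ell=(F/F')(y_i)-(G/G')(y_j)
$$
is an affine root, and $\sigma\sim\pi_\ell$.
\end{lem}

\begin{proof}
We extract the part of \eqref{eq:FG} of degree one in $y_j$. Encode the word $y_i^ly_jy_i^m$ by the commutative monomial $s^lt^m$, and let $h$ be $h_{ji}$ regarded as a series in $y_i$. The degree-one part of $\hat y_j=S_j^{-1}y_jS_j$ is then $h(t)/h(s)$. That of $\hat y_i=y_i+y_j-\hat y_j$ is $1-h(t)/h(s)$. So \eqref{eq:FG} gives
$$
 \beta F(s)=\beta\,\frac{h(t)}{h(s)}F(t)+\frac{F(s)-F(t)}{s-t}\Big(1-\frac{h(t)}{h(s)}\Big),
$$
or equivalently
\begin{equation}\label{eq:fe}
 \beta(s-t)\big(h(s)F(s)-h(t)F(t)\big)=\big(F(s)-F(t)\big)\big(h(s)-h(t)\big).
\end{equation}
Write $F(t)=1+tf(t)$ and $h(t)=1+tg(t)$. At $t=0$ we find
\begin{equation}\label{eq:fe0}
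 \beta\big(h(s)F(s)-1\big)=sf(s)g(s).
\end{equation}
The linear terms give $(\alpha-\beta)g(0)=\alpha\beta$, so $\alpha\ne\beta$. Substituting \eqref{eq:fe0} into the left side of \eqref{eq:fe} and expanding, we obtain
$$
 st\,\big(f(s)-f(t)\big)\big(g(s)-g(t)\big)=0 .
$$
Hence $f$ or $g$ is constant. In the first case $F$ is affine. In the second, \eqref{eq:fe0} reads $(\beta-g+\beta gs)F(s)=\beta-g$. This excludes $g=\beta$ and shows that $1/F$ is affine. In both cases $F(t)=(1+\epsilon_i\alpha t)^{\epsilon_i}$ for a sign $\epsilon_i$.

Inverting \eqref{eq:FG} gives a relation of the same form for the pair $(1/G,1/F)$, with $i$ and $j$ exchanged. So $G(t)=(1+\epsilon_j\beta t)^{\epsilon_j}$ for a sign $\epsilon_j$. In the notation \eqref{eq:XL} with $u_i=1/\alpha$ and $u_j=1/\beta$, we therefore have $\ell=X_i-X_j$, which is an affine root. Moreover, $F$ and $G$ are constant multiples of $L_i$ and $L_j$ at $\lambda=0$.

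By Lemma \ref{lem:lax}, $\pi_\ell$ is also $y$-tracial and satisfies \eqref{eq:FG}. Suppose that the pairs $(\hat y_i,\hat y_j)$ for $\sigma$ and $\pi_\ell$ differ, and let $(\Delta_i,\Delta_j)$ be the lowest homogeneous part of their difference. The two relations give $\Delta_i+\Delta_j=0$ and $\alpha\Delta_i+\beta\Delta_j=0$. This is impossible, since $\alpha\ne\beta$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\mu,\nu,\rho$ be nondegenerate laws over $\C^3$, supported on $12$, $13$, $23$ respectively.
\begin{enumerate}
\item If two different orderings of $\mu,\nu,\rho$ have the same product, then one is the reverse of the other.
\item Equation \eqref{eq:YB} holds if and only if there are a coordinate system $y$ and affine roots $\ell_{12},\ell_{13},\ell_{23}$ on the respective edges such that
$$
 \mu\sim\pi_{\ell_{12}},\qquad \nu\sim\pi_{\ell_{13}},\qquad \rho\sim\pi_{\ell_{23}},\qquad \ell_{13}=\ell_{12}+\ell_{23}.
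$$
One may use any coordinate system for which the three laws are $y$-tracial.
\end{enumerate}
\end{thm}

\begin{proof}
Two different orderings of three factors are related by an exchange of neighbours, a rotation or the reversal. Renumbering the blocks permutes the three edges arbitrarily. Proposition \ref{prop:no} thus excludes the first two possibilities, which proves (1).

The condition in (2) is sufficient by Proposition \ref{prop:suff} and Lemma \ref{lem:diag}(3). Conversely, assume \eqref{eq:YB}. By Proposition \ref{prop:conserved}, the three laws are $y$-tracial for some $y$. Fix any such $y$, and regard each $h_{ij}$ as a series in $y_j$. For $k=3,2,1$, the $k$-th component of \eqref{eq:triple} at $x_k=0$ gives
\begin{align*}
 h_{32}(y_2)\,h_{31}(y_1)&=h_{31}(\hat y_1)\,h_{32}(\hat y_2), &&\text{with }\hat y=y\circ U_\mu,\\
 h_{21}(y_1)^{-1}h_{23}(y_3)&=h_{23}(\hat y_3)\,h_{21}(\hat y_1)^{-1}, &&\text{with }\hat y=y\circ U_\nu,\\
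 h_{12}(y_2)\,h_{13}(y_3)&=h_{13}(\hat y_3)\,h_{12}(\hat y_2), &&\text{with }\hat y=y\circ U_\rho .
\end{align*}
Each line has the form \eqref{eq:FG}, so Lemma \ref{lem:rigid} provides the three affine roots. Applying its formula for $\ell$ to the first and last lines, and using \eqref{eq:h}, we get
$$
 \ell_{12}=(\ell_{13}-\ell_{23})|_{y_3=0},\qquad \ell_{23}=(\ell_{13}-\ell_{12})|_{y_1=0}.
$$
The affine function $\ell_{13}-\ell_{12}-\ell_{23}$ vanishes on two distinct hyperplanes, so it is zero.
\end{proof}

\begin{rmk}
Nondegeneracy cannot be dropped. Take $S_\mu=(1,f(x_1),1)$ and $S_\nu=(1,1,f(x_1))$ with $f$ invertible. Then $U_\mu\circ U_\nu=U_\nu\circ U_\mu$ conjugates both $x_2$ and $x_3$ by $f(x_1)$. It commutes with $U_\rho$ for every law $\rho$ supported on $23$, so \eqref{eq:YB} holds for all such $\rho$.
\end{rmk}

\section{Self-adjoint variables and longer products}
\label{sec:cons}

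\subsection{Self-adjoint variables}

For self-adjoint variables in the tracial setting, the degenerate cases can be listed as well.

\begin{thm}\label{thm:sa}
In the tracial setting with $n=3$, let $a,b,c$ be self-adjoint and free over $B$, with invertible means, and supported on $12$, $13$, $23$ respectively. Then $abc$ and $cba$ have the same law if and only if one of the following holds:
\begin{enumerate}
\item at least two of $a,b,c$ commute with $B$;
\item their laws are as in Theorem \ref{thm:main}(2), with $y_i=\tau(p_i)x_i$.
\end{enumerate}
\end{thm}

\begin{proof}
We have $d_i\varphi_i(ap_ja)=\|p_jap_i\|_2^2$, and likewise for $b$ and $c$. By \eqref{eq:eta}, each variable either commutes with $B$, and then has a central law, or is nondegenerate. If at least two laws are central, \eqref{eq:YB} holds. If exactly one variable commutes with $B$, then \eqref{eq:YB} says that the other two laws commute, contrary to Proposition \ref{prop:no}. The remaining case is Theorem \ref{thm:main} together with Lemma \ref{lem:trace}.
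\end{proof}

\begin{ex}
Let $v>0$ and $v'>d_3$, and take
$$
 \ell_{12}=v+y_1+y_2,\qquad \ell_{13}=v+v'+y_1+y_3,\qquad \ell_{23}=v'+y_3-y_2 .
$$
Proposition \ref{prop:models} provides two Marchenko--Pastur variables $a,b$ and a variable $c=(1+z)(1+z^*)$ with $z\in p_2\cA p_3$. Place them in the amalgamated free product over $B$. All three are positive and nondegenerate, and $abc$ has the same $B$-valued moments as $cba$.
\end{ex}

Say that a variable $a$ supported on $ij$ is \emph{isotropic} if $pap$ is free from $\{p_i,p_j\}$ in $p\cA p$, where $p=p_i+p_j$. This is the free counterpart of unitary invariance. Among such variables, reversibility singles out the Marchenko--Pastur law and its inverse.

\begin{coroll}
Under the assumptions of Theorem \ref{thm:sa}, suppose that none of $a,b,c$ commutes with $B$ and that $abc$ and $cba$ have the same law. If one of the variables is isotropic, then its compression to its two blocks is distributed as a real multiple of a free Poisson variable or of the inverse of one. At most two of the variables are isotropic.
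\end{coroll}

\begin{proof}
Let the variable on $ij$ be isotropic. By \eqref{eq:invariant}, $h_{ij}$ and $h_{ji}$ are the same series in the coordinates $y$. By \eqref{eq:h}, the two signs in $\ell_{ij}$ agree, say $\ell_{ij}=v+\epsilon(y_i+y_j)$. The scalar S-transform is then a constant multiple of $(v+\epsilon(d_i+d_j)t)^{-\epsilon}$. The two means in \eqref{eq:eta} are equal and real, so $-d_j/v=\eta_{ij}<0$. Hence $v>0$ and the constant is real, which proves the first claim. Finally, if $\ell_{12}$ and $\ell_{23}$ each have two equal signs and $y_2$ cancels in their sum, then $y_1$ and $y_3$ have opposite signs in $\ell_{13}$.
\end{proof}

\subsection{Products over a graph}

We return to arbitrary laws, with no trace assumed.

\begin{thm}\label{thm:graph}
Let $e_1,\dots,e_N$ be the edges of a connected simple graph on $\{1,\dots,n\}$, where $n\ge3$. For each edge $e$, let $\mu_e$ be a nondegenerate law supported on $e$. Then
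$$
 \mu_{e_1}\boxtimes\cdots\boxtimes\mu_{e_N}=\mu_{e_N}\boxtimes\cdots\boxtimes\mu_{e_1}
$$
if and only if the graph is complete and, after renumbering the vertices, both of the following hold:
\begin{enumerate}
\item $e_1,\dots,e_N$ is a sorting sequence;
\item $\mu_{ij}\sim\pi_{X_i-X_j}$ for all $i<j$, where $X_k=u_k+\epsilon_ky_k$ for some coordinate system $y$, distinct numbers $u_k$ and signs $\epsilon_k$.
\end{enumerate}
\end{thm}

\begin{proof}
The reverse of a sorting sequence is again one, as is seen by running the exchanges backwards and reading all words from right to left. Sufficiency therefore follows from Proposition \ref{prop:suff} and Lemma \ref{lem:diag}(3).

Conversely, restrict the identity to three vertices, using Lemma \ref{lem:diag}(2). They cannot span exactly two edges, by Proposition \ref{prop:no}. The graph is connected, so it is complete, and every triangle satisfies the Yang--Baxter equation in the order in which its edges appear.

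We first find common coordinates. Suppose that the U-transform of $\mu_{ij}$ fixes a nonzero series $f(x_i)+g(x_j)$ without constant term, with lowest part $\alpha x_i^m+\beta x_j^m$. Then
$$
 \alpha\eta_{ij}[x_i^m,x_j]+\beta\eta_{ji}[x_j^m,x_i]=0,
$$
which forces $m=1$ and $\alpha\ne0$. A fixed series of this form is thus determined by its coefficient of $x_i$. On each triangle $\{1,i,j\}$, take the coordinates of Proposition \ref{prop:conserved}, multiplied by a common scalar so that $y_1=x_1+\cdots$. The pair $(y_1,y_i)$ depends only on $\mu_{1i}$. These choices therefore fit together into one coordinate system for which every $\mu_e$ is $y$-tracial.

By Theorem \ref{thm:main} and \eqref{eq:h}, we have $\mu_e\sim\pi_{\ell_e}$ for a unique affine root $\ell_e$. In each triangle, the root appearing in the middle is the sum of the other two. Put $X_1=y_1$, and define $X_i=u_i+\epsilon_iy_i$ by $\ell_{1i}=\pm(X_1-X_i)$. For $i,j\ne1$, the root $\ell_{ij}$ is a signed sum of $\ell_{1i}$ and $\ell_{1j}$ in which $y_1$ cancels. Hence $\ell_{ij}=\pm(X_i-X_j)$, and the $u_k$ are distinct.

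Draw an arrow $i\to j$ when $\ell_{ij}=X_i-X_j$. The roots of a directed triangle would sum to zero, so the middle one would vanish. Hence there is no directed triangle, and we can renumber the vertices so that $i\to j$ exactly when $i<j$. This proves (2). It also shows that in every triangle the middle edge joins the smallest vertex to the largest.

To prove (1), suppose that the exchanges $e_1,\dots,e_{m-1}$ have been performed, and let $e_m=ik$ with $i<k$. Assume that a letter $j$ lies between $i$ and $k$ in the current word. If $i<j<k$, then neither $ij$ nor $jk$ has occurred, so $ik$ is the first edge of its triangle. If $j<i$ or $j>k$, then exactly one of $ij$ and $jk$ has occurred, so $ik$ is the middle edge. Both cases contradict the preceding paragraph. Thus $i$ and $k$ are neighbours, and the exchange $e_m$ can be performed.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} A.~Alekseev, C.~Torossian, \emph{The Kashiwara--Vergne conjecture and Drinfeld's associators}, Ann. of Math. 175 (2012), 415--463.

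\bibitem{BGST} C.~Bai, L.~Guo, Y.~Sheng, R.~Tang, \emph{Post-groups, (Lie-)Butcher groups and the Yang--Baxter equation}, Math. Ann. 388 (2024).

\bibitem{D1} K.~Dykema, \emph{On the S-transform over a Banach algebra}, J. Funct. Anal. 231 (2006), 90--110.

\bibitem{D2} K.~Dykema, \emph{Multilinear function series and transforms in free probability theory}, Adv. Math. 208 (2007), 351--407.

\bibitem{EG} K.~Ebrahimi-Fard, N.~Gilliers, \emph{On the twisted factorization of the $T$-transform}, arXiv:2105.09639.

\bibitem{ER1} K.~Ebrahimi-Fard, T.~Ringeard, \emph{Planar binary trees, noncrossing partitions and the operator-valued S-transform}, arXiv:2401.14318.

\bibitem{ER2} K.~Ebrahimi-Fard, T.~Ringeard, \emph{A post-group theoretic perspective on the operator-valued S-transform in free probability}, arXiv:2402.16450.

\bibitem{GV} V.~M.~Goncharenko, A.~P.~Veselov, \emph{Yang--Baxter maps and matrix solitons}, arXiv:math-ph/0303032.

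\bibitem{HS} U.~Haagerup, H.~Schultz, \emph{Brown measures of unbounded operators affiliated with a finite von Neumann algebra}, Math. Scand. 100 (2007), 209--263.

\bibitem{MS} J.~A.~Mingo, R.~Speicher, \emph{Free Probability and Random Matrices}, Fields Institute Monographs 35, Springer, 2017.

\bibitem{NSS} A.~Nica, D.~Shlyakhtenko, R.~Speicher, \emph{Operator-valued distributions. I. Characterizations of freeness}, Int. Math. Res. Not. 2002, no.~29, 1509--1538.

\bibitem{NS} A.~Nica, R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem{O} A.~Odesskii, \emph{Set-theoretical solutions to the Yang--Baxter relation from factorization of matrix polynomials and $\theta$-functions}, arXiv:math/0205051.

\bibitem{SU} M.~Sasada, R.~Uozumi, \emph{Yang--Baxter maps and independence preserving property}, Electron. J. Probab. 29 (2024), 1--21.

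\bibitem{Sp} R.~Speicher, \emph{A short proof for the twisted multiplicativity property of the operator-valued S-transform}, arXiv:2207.03896.

\bibitem{SV} Yu.~B.~Suris, A.~P.~Veselov, \emph{Lax matrices for Yang--Baxter maps}, arXiv:math/0304122.

\bibitem{W} K.~W.~Wachter, \emph{The limiting empirical measure of multiple discriminant ratios}, Ann. Statist. 8 (1980), 937--957.

\end{thebibliography}

\end{document}
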